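# Average Kendall's tau for zero-inflated data: Sharp lower bounds, Steiner systems, and projective planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concordance measure for zero-inflated data has to be read against its attainable range, which is known for two variables. We ask how small the average pairwise Kendall's tau of $d$ zero-inflated continuous variables can be, and find that the answer depends on the existence of finite geometries. For odd $d$, we give an explicit lower bound in terms of the expected number $k$ of zero components. It is attained when $k\le 1$. When $k\ge3$ is an odd integer, it is attained if and only if the zero probabilities are equal and a Steiner system $S(2,k,d)$ exists. In particular, for even $r$, a vector of $d=r^2+r+1$ variables with zero probability $p=(r+1)/d$ can have average tau $-(1-p^2)/(d-1)$ if and only if there is a projective plane of order $r$. This value is a lower bound for every $d$ and every common zero probability $p$. We determine exactly when it is attained for even $d$, and show that it is attained for odd $d$ whenever $p(1-p)\ge 8/\sqrt d$. For odd $d$ and $p$ of order $d^{-1/2}$, we find the minimum up to $o(d^{-2})$.

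## 1. Introduction

Rainfall amounts and insurance losses combine a mass at zero with a continuous positive part. The resulting ties shrink the range of rank-based measures of association, so an observed value says little until that range is known. Such data often come from many stations or lines of business, and a standard summary is then the average of the pairwise coefficients.

For two variables, Kendall's tau under zero inflation was studied in [13], and its sharp bounds were derived in [3]. Count data are treated in [12]. Arends, Lyu, Mesfioui, Perrone and Trufin [1] obtained sharp bounds for Gini's gamma, Spearman's footrule and Spearman's rho. These bounds are attained at the Fréchet–Hoeffding copulas. The upper copula exists in every dimension, and multivariate upper bounds are given in [9]. The lower one has no general multivariate counterpart. Mohammed [10] makes the number of positive components as concentrated as possible, but Kendall's tau also depends on which components are positive and on how they are ordered.

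For continuous margins, the attainable Kendall matrices were characterized in [8]. The smallest average is $-1/(d-1)$ for even $d$ and $-1/d$ for odd $d$. The difference is a parity effect, already present in the coefficient of agreement of Kendall and Babington Smith [5]: an odd number of judges cannot split evenly.

In this paper, we ask what becomes of the lower bound under zero inflation. A tie at zero makes one judge abstain, so it can remove the parity obstruction. We show that the most economical way of arranging these ties is a Steiner system, and that every nontrivial Steiner system with odd block size yields an extremal distribution. As a result, knowing the exact minimum for all parameters would settle which even numbers are orders of projective planes. We do not determine the minimum for all parameters. We do determine it on explicit ranges, which include every fixed common zero probability in $(0,1)$ once $d$ is large.

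Section 2 sets up the notation, and Section 3 states the results. Section 4 gives numerical examples, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Background

Let $X=(X_1,\dots,X_d)$ be *zero-inflated continuous*: each $X_i$ is nonnegative, has mass $p_i\in[0,1)$ at zero, and has no other atom. Throughout, $X'$ is an independent copy of $X$. Kendall's tau is the concordance function $Q(J,J)$ of [1], that is,
$$
\tau_{ij}=\mathbb E\big[\operatorname{sgn}(X_i-X_i')\operatorname{sgn}(X_j-X_j')\big],\qquad \bar\tau=\binom d2^{-1}\sum_{i<j}\tau_{ij}.
$$
As the joint law varies with fixed margins, $\bar\tau$ fills a closed interval that depends only on $p_1,\dots,p_d$ (Appendix A.1). The upper endpoint is attained by comonotonic vectors and is the average of the bivariate bounds $1-\max\{p_i,p_j\}^2$ of [3]. We denote the lower endpoint by $\tau_{\min}$. When all $p_i$ equal $p$, we write $\tau_{\min}(d,p)$ and $q=1-p$.

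For $x,y\in[0,\infty)^d$, let $m(x,y)=\sum_i\operatorname{sgn}(x_i-y_i)$. Expanding the square gives
$$
\Delta(X):=\mathbb E\,m(X,X')^2=d-\sum_i p_i^2+d(d-1)\,\bar\tau. \tag{1}
$$
For a common zero probability, it follows that
$$
\tau_{\min}(d,p)\ \ge\ L(d,p):=-\frac{1-p^2}{d-1}. \tag{2}
$$
Equality holds exactly when there is a *balanced* vector, meaning one with $\Delta(X)=0$. Appending an independent balanced vector to $X$ leaves $\Delta$ unchanged.

A *Steiner system* $S(2,\ell,d)$ is a family of $\ell$-subsets of a $d$-set, called blocks, such that every pair of points lies in exactly one block. A *projective plane of order* $r\ge2$ is an $S(2,r+1,r^2+r+1)$. We use two classical facts [2]: an $S(2,3,d)$ exists if and only if $d\equiv1,3\pmod 6$, and a projective plane exists for every prime power order.

## 3. Results

### 3.1. Odd dimension and Steiner systems

Let $H$ be the continuous function on $[0,\infty)$ that vanishes on $[0,1]$, equals $(s-1)\sqrt s$ at every odd integer $s$, and is linear between consecutive odd integers. For instance, $H(k)=\sqrt3\,(k-1)$ on $[1,3]$.

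**Theorem 3.1.** *Let $d\ge3$ be odd and $k=p_1+\dots+p_d$. Then*
$$
\tau_{\min}\ \ge\ -\frac1d+\left(\frac{H(k)}{d(d-1)}\right)^2. \tag{3}
$$

*(a) If $k\le1$, equality holds. Thus $\tau_{\min}=-1/d$ if and only if $k\le 1$.*

*(b) If $d\ge5$ and $1<k\le3$, equality holds if and only if $d\equiv1,3\pmod6$ and $\min_i p_i\ge 3(k-1)/(2d)$.*

*(c) If $k\ge3$ is an odd integer, equality holds if and only if $p_1=\dots=p_d$ and a Steiner system $S(2,k,d)$ exists.*

*Proof.* See Appendix A.3. ∎

The condition on $\min_i p_i$ in (b) is automatic for equal zero probabilities. In (c), Wilson's theorem [15] provides the Steiner system for each fixed $k$ and all large $d$ with $(k-1)\mid(d-1)$ and $k(k-1)\mid d(d-1)$.

The proof has two parts. A weighted counting inequality shows that, at equality in (c), the set of zero components is a uniformly chosen block of a Steiner system. Conversely, for any such system, we order the positive components so that $|m(X,X')|\le1$ almost surely.

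**Corollary 3.2.** *Let $d\ge3$ be odd and $p_d^*=(1+\sqrt{4d-3})/(2d)$. If $p<p_d^*$, then $\tau_{\min}(d,p)>L(d,p)$. At $p=p_d^*$, equality $\tau_{\min}(d,p)=L(d,p)$ holds if and only if $d=r^2+r+1$, where $r$ is even and is the order of a projective plane. In that case $p_d^*=(r+1)/d$.*

*Proof.* See Appendix A.3. ∎

The extremal role of projective planes among intersecting set families, and the scale $d^{-1/2}$, are known in combinatorics [4, 11]. Our constructions use pairs of reversed rankings, an idea of McGarvey [7], and they are related to directed designs [2, 14]. To our knowledge, neither (3) nor a link between designs and the range of Kendall's tau has appeared before.

### 3.2. Even dimension

In even dimension, no question about designs arises in deciding whether (2) is sharp.

**Theorem 3.3.** *Let $d\ge2$ be even and $\kappa=\lfloor dq/2\rfloor$. Then $\tau_{\min}(d,p)=L(d,p)$ if and only if*
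$$
dq/2\ \text{ is an integer}\qquad\text{or}\qquad 2\kappa(\kappa+1)\ge d. \tag{4}
$$
*Condition (4) is also necessary when $d$ is odd.*

*Proof.* See Appendix A.4. ∎

In particular,
$$
\tau_{\min}(d,p)=L(d,p)\qquad\text{for all even } d\ge4/q^2. \tag{5}
$$
Indeed, with $n=d/2\ge 2/q^2$ we have $\kappa(\kappa+1)>(nq-1)nq=n(nq^2-q)\ge n$.

### 3.3. Large odd dimension

By Corollary 3.2, the bound (2) is not sharp in odd dimension when $p\le d^{-1/2}$. By Theorem 3.3, it is not sharp when $q$ is below about $\sqrt{2/d}$, except possibly at isolated values. The next result shows that both restrictions have the right order, and it describes the transition at the first.

**Theorem 3.4.** *(a) If $d$ is odd and $p(1-p)\ge8/\sqrt d$, then $\tau_{\min}(d,p)=L(d,p)$.*

*(b) If $d\to\infty$ through odd integers and $dp^2\to\lambda\in[0,\infty)$, then*
$$
\tau_{\min}(d,p)=-\frac1{d-1}+\frac{\max\{1,\lambda\}+o(1)}{d^2}.
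$$

*Proof.* See Appendix A.5. ∎

Together with (5), this shows that the range of $\bar\tau$ is exactly $[-(1-p^2)/(d-1),\,1-p^2]$ for every $d\ge64/(pq)^2$, of either parity.

## 4. Numerical illustration

For nine variables, Theorem 3.1 gives
$$
\tau_{\min}(9,p)=-\frac19+\frac{\max\{0,9p-1\}^2}{1728},\qquad 0\le p\le\frac13 .
$$
At $p=1/3$ the minimum is $-47/432$. The bound (2) and the bound for continuous margins both give $-1/9$, and the bivariate bound of [3] gives $-7/9$.

Table 1 lists the first cases of Corollary 3.2. We know of no resolution of the last one.

**Table 1.** Attainability of (2) for $d=r^2+r+1$ and $p=(r+1)/d$.

| $r$ | $d$ | $p$ | $L(d,p)$ | Attained |
|---|---|---|---|---|
| 2 | 7 | 3/7 | −20/147 | yes |
| 4 | 21 | 5/21 | −104/2205 | yes |
| 6 | 43 | 7/43 | −300/12943 | no, by [2] |
| 8 | 73 | 9/73 | −656/47961 | yes |
| 10 | 111 | 11/111 | −1220/135531 | no, by [6] |
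| 12 | 157 | 13/157 | −2040/320437 | if and only if a plane of order 12 exists |

Finally, the precipitation records in [1] have zero probabilities close to $0.88$. For $p=0.88$ and an even number $d$ of stations, Theorem 3.3 shows that (2) is sharp exactly when $d\in\{50,100\}$, $134\le d\le144$, or $d\ge150$. Thus attainability is not monotone in the number of stations.

## 5. Conclusions

For two zero-inflated continuous variables, the smallest Kendall's tau is a piecewise polynomial in the zero probabilities. For several variables, the smallest average is still explicit on wide ranges, but at certain parameters it records whether a Steiner system or a projective plane exists.

The exact minimum remains undetermined outside the equality cases above, including in even dimension when (4) fails. It would also be useful to know whether, for each $\varepsilon>0$ and all large odd $d$, the bound (2) is attained throughout $(1+\varepsilon)/\sqrt d\le p\le1/2$.

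## Appendix: Proofs of the results

### A.1. Preliminaries

**The minimum exists.** Let $\tilde F_i$ be the distribution function of $X_i$ given $X_i>0$. Replacing each positive value of $X_i$ by $1+\tilde F_i(X_i)$ almost surely preserves all the signs in (1). The quantile transformation reverses this step. We may therefore assume that the positive parts are uniform on $[1,2]$.

The laws on $(\{0\}\cup[1,2])^d$ with these margins form a convex, weakly compact set. The bounded function $m^2$ is continuous outside $\{x_i=y_i>0\text{ for some }i\}$, which is a null set for $(X,X')$. Hence $\Delta$ is weakly continuous, and its range is a closed interval.

**Smoothing.** Call a finite family $(x^\alpha)$ in $[0,\infty)^d$ *untied* if $x_i^\alpha=x_i^\beta>0$ implies $\alpha=\beta$. Choose $\sigma_i^\alpha=\pm1$ where $x_i^\alpha>0$ and $\sigma_i^\alpha=0$ elsewhere, with $|\sum_i\sigma_i^\alpha|\le1$. Given a random index $\alpha$ and an independent uniform variable $U$ on $(0,1)$, put
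$$X=x^\alpha+\varepsilon U\sigma^\alpha .$$
For small $\varepsilon>0$, this vector is zero-inflated continuous and has the same zeros as $x^\alpha$. When $\alpha\ne\alpha'$, we have $m(X,X')=m(x^\alpha,x^{\alpha'})$. When $\alpha=\alpha'$, we have $|m(X,X')|\le1$, and $m(X,X')=0$ if $x^\alpha$ has an even number of positive entries.

**Parity.** Let $Z=\{i:X_i=0\}$, define $Z'$ likewise, and put $T=|Z\cap Z'|$. Call a family $\mathcal F$ of sets of coordinates *orderable* if there is an untied family $(x^A)_{A\in\mathcal F}$ such that $x^A$ has zero set $A$ and $|m(x^A,x^B)|\le1$ for all $A,B\in\mathcal F$.

**Lemma A.1.** *If $d$ is odd, then*
$$
\Delta(X)\ge1-\sum_ip_i^2+2\,\mathbb E\lfloor T/2\rfloor, \tag{6}
$$
*or equivalently $\bar\tau\ge-1/d+2\,\mathbb E\lfloor T/2\rfloor/(d(d-1))$. Every probability distribution on an orderable family is the law of $Z$ for some $X$ attaining equality.*

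*Proof.* Almost surely, exactly $d-T$ terms of $m(X,X')$ are nonzero. Hence $m(X,X')\equiv d-T\pmod2$, and
$$m(X,X')^2\ge\mathbf 1\{T\text{ even}\}=1-T+2\lfloor T/2\rfloor .$$
Equality holds when $|m(X,X')|\le1$. Since $\mathbb ET=\sum_ip_i^2$, this proves (6). The last assertion follows by smoothing. ∎

### A.2. Ordering the positive components

We specify an untied family by listing its order in each coordinate.

**Lemma A.2.** *Partition an odd number of coordinates into one point $\infty$ and pairs $\{i,i^*\}$. Suppose that no member of $\mathcal F$ contains one of these pairs, and that distinct members share at most one point. Then $\mathcal F$ is orderable.*

*Proof.* In coordinate $\infty$, give the value zero to the members containing $\infty$, and distinct positive values to the others.

For a pair $\{i,i^*\}$, split $\mathcal F$ into the members containing $i$, those containing $i^*$, and the rest. Call these groups $\mathcal F_i$, $\mathcal F_{i^*}$ and $\mathcal R$. From bottom to top, use the orders
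$$
\begin{aligned}
\text{coordinate }i:&\quad \mathcal F_i\ (\text{value }0)\ <\ \mathcal R\ <\ \mathcal F_{i^*},\\
\text{coordinate }i^*:&\quad \mathcal F_{i^*}\ (\text{value }0)\ <\ \mathcal R\ <\ \mathcal F_i .
\end{aligned}
$$
Order $\mathcal R$ strictly, and in opposite ways in the two coordinates. Order each top group opposite to its order in coordinate $\infty$. That order is strict, because at most one member of the group contains $\infty$.

Let $A\ne B$. The pair contributes $0$ to $m(x^A,x^B)$ unless $A$ and $B$ share $i$ or $i^*$. In that case it contributes $-\operatorname{sgn}(x^A_\infty-x^B_\infty)$, and this happens for at most one pair. So $m(x^A,x^B)$ equals $\operatorname{sgn}(x^A_\infty-x^B_\infty)$ or $0$. ∎

**Lemma A.3.** *Let $\ell$ be odd with $3\le\ell<d$. The blocks of any $S(2,\ell,d)$, together with all singletons, form an orderable family.*

*Proof.* Fix a point $\infty$, and let $B_j$, $j\in\mathbb Z_n$, be the blocks through it. Then $d=1+n(\ell-1)$. Joining $\infty$ to the points of a block that misses it shows that $n\ge\ell$.

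*Case $n\ge4$.* Split each $B_j\setminus\{\infty\}$ into $s=(\ell-1)/2$ pairs. Call the singletons and the blocks missing $\infty$ *ordinary*. No ordinary set contains one of the pairs, so we can order the ordinary sets as in Lemma A.2.

We now insert the blocks $B_j$. All of them receive the value zero in coordinate $\infty$. For each pair $\{i,i^*\}\subset B_j$, we proceed as follows.

1. $B_j$ receives the value zero in both coordinates.
2. $B_{j+1}$ is placed above all other sets in both coordinates.
3. The remaining blocks through $\infty$ join the middle group $\mathcal R$. This group is again ordered in opposite ways in the two coordinates, except that $B_{j-1}$ lies immediately above $B_{j-2}$ in both.

The four blocks named here are distinct because $n\ge4$. Comparisons between ordinary sets are unchanged.

Let $A$ be ordinary, and consider $m(x^{B_j},x^A)$. The pairs inside $B_j$ contribute $-2s+|(A\cap B_j)\setminus\{\infty\}|$. The pairs inside $B_{j-1}$ contribute $2s$, and the other pairs contribute $0$. Coordinate $\infty$ contributes $-1+\mathbf 1\{\infty\in A\}$. Therefore
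$$m(x^{B_j},x^A)=|A\cap B_j|-1\in\{-1,0\}.$$

Next, let $j$ and $l$ be distinct and not cyclically consecutive. The pairs inside $B_j,B_{j-1},B_l,B_{l-1}$ contribute $-2s,\,2s,\,2s,\,-2s$ to $m(x^{B_j},x^{B_l})$, respectively. For consecutive blocks, the pairs inside $B_{j+1},B_j,B_{j-1},B_{j+2}$ contribute $-2s,\,2s,\,-2s,\,2s$ to $m(x^{B_{j+1}},x^{B_j})$. In both cases all other coordinates contribute $0$ in total, so the sum is $0$.

*Case $n=3$.* Here $\ell=3$ and $d=7$. The system is the Fano plane, whose blocks are the translates of $\{0,1,3\}$ in $\mathbb Z_7$. Assign to them the corresponding cyclic shifts of
$$f=(0,0,1,0,4,2,3).$$
For $t=1,2,3$, the signs of $f_{i+t}-f_i$ are
$$(0,+,-,+,-,+,-),\qquad(+,0,+,+,-,-,-),\qquad(0,+,+,+,-,-,-).$$
So $m=0$ between any two blocks.

Order the singletons by Lemma A.2, using positive values in $(1,2)$. A vector in $(1,2)^7$ has $m=1$ against every shift of $f$. Setting one of its entries to zero lowers $m$ by $0$, $1$ or $2$. Hence $|m|\le1$ between a singleton and a block. ∎

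### A.3. Proof of Theorem 3.1 and Corollary 3.2

**The inequality.** For an integer $s\ge1$, let $o(s)$ be the largest odd integer not exceeding $s$, and put $o(0)=1$. Then $2\lfloor s/2\rfloor=s(s-1)/o(s)$ for all $s\ge0$. Since $o$ is nondecreasing,
$$
2\lfloor T/2\rfloor\ \ge\ \frac{T(T-1)}{\sqrt{o(|Z|)\,o(|Z'|)}}. \tag{7}
$$
For $i\ne j$, define
$$c_{ij}=\mathbb E\big[\mathbf 1\{i,j\in Z\}\,o(|Z|)^{-1/2}\big],$$
and let $h(s)=s(s-1)/\sqrt{o(s)}$. The quantity $T(T-1)$ counts the ordered pairs of distinct points lying in both $Z$ and $Z'$. By independence and the Cauchy–Schwarz inequality,
$$
2\,\mathbb E\lfloor T/2\rfloor\ \ge\ \sum_{i\ne j}c_{ij}^2\ \ge\ \frac{\big(\sum_{i\neq j}c_{ij}\big)^2}{d(d-1)}=\frac{\big(\mathbb E\,h(|Z|)\big)^2}{d(d-1)}. \tag{8}
$$

We have $h=H$ at zero and at the odd integers. At an even $s\ge2$,
$$2\big(h(s)-H(s)\big)=(s+2)\sqrt{s-1}-s\sqrt{s+1}>0,$$
because the squares of the two terms differ by $2s^2-4$. The function $(s-1)\sqrt s$ is strictly convex, so $H$ is convex, with a kink at every odd integer. Since $\mathbb E|Z|=k$, Jensen's inequality gives
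$$
\mathbb E\,h(|Z|)\ \ge\ \mathbb E\,H(|Z|)\ \ge\ H(k). \tag{9}
$$
Lemma A.1, (8) and (9) prove (3).

**Necessity in (b) and (c).** Suppose that $X$ attains equality in (3). Then equality holds in (8) and (9), and almost surely in (7).

By (9), almost surely $|Z|=k$ if $k$ is an odd integer, and $|Z|\in\{1,3\}$ if $1<k<3$. Put $\ell=3$ in case (b) and $\ell=k$ in case (c). Call an $\ell$-set a block if $Z$ equals it with positive probability.

If two blocks share $T\ge2$ points, equality in (7) forces $o(T)=\ell$, so the blocks coincide. Equality in (8) forces all $c_{ij}$ to be equal, and they are positive because $k>1$. Hence the blocks form an $S(2,\ell,d)$, and they are equally likely.

In case (c), it follows that $p_i=k/d$ for all $i$. In case (b), the blocks have total probability $w=(k-1)/2$. Hence $p_i\ge3w/d$ for all $i$, and the existence of the system gives $d\equiv1,3\pmod 6$.

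**Sufficiency.** In each case we give a law of $Z$ on an orderable family and apply Lemma A.1.

(a) Give probability $p_i$ to $\{i\}$ and $1-k$ to the empty set. This family is orderable by Lemma A.2, and $T\le1$.

(b) Spread the probability $w=(k-1)/2$ uniformly over the $d(d-1)/6$ blocks of an $S(2,3,d)$. Give probability $p_i-3w/d$ to $\{i\}$; these numbers are nonnegative and sum to $1-w$. Lemma A.3 applies. We have $T\ge2$ only when the same block is drawn twice, so
$$2\,\mathbb E\lfloor T/2\rfloor=\frac{12w^2}{d(d-1)}=\frac{H(k)^2}{d(d-1)}.$$

(c) Choose $Z$ uniformly among the $d(d-1)/(k(k-1))$ blocks. Since $k<d$, Lemma A.3 applies, and
$$2\,\mathbb E\lfloor T/2\rfloor=\frac{k(k-1)^2}{d(d-1)}=\frac{H(k)^2}{d(d-1)}.$$
This proves Theorem 3.1. ∎

**Proof of Corollary 3.2.** Put $k=dp$. If $k\le1$, then (6) gives $\Delta\ge1-1/d>0$.

For $k>1$ we have $H(k)\ge(k-1)\sqrt k$, with equality only at odd integers. By (1) and (3),
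$$
\Delta\ \ge\ 1-\frac{k^2}d+\frac{H(k)^2}{d(d-1)}\ \ge\ \frac{(d-k)\big(d-1-k(k-1)\big)}{d(d-1)} .
$$
The right-hand side is positive for $p<p_d^*$ and vanishes at $p=p_d^*$. At that point, a balanced vector exists exactly when $k$ is an odd integer and (3) is an equality. By Theorem 3.1(c), this means that $k$ is odd and an $S(2,k,k^2-k+1)$ exists. Take $r=k-1$. ∎

### A.4. Proof of Theorem 3.3

**Necessity, for any $d$.** Let $X$ be balanced, and put $S=\{i:X_i>0\}$ and $N=|S|$. On the event $S=S'$ we have $m(X,X')\equiv N\pmod2$. Every possible value of $S$ is repeated with positive probability, so $N$ is almost surely even. Moreover, $0=m(X,X')\le N-N'+|S\cap S'|$, so
$$
|S\cap S'|\ge N'-N\quad\text{almost surely}. \tag{10}
$$

Suppose that $dq/2$ is not an integer. Since $\mathbb EN=dq$, the complementary events $E=\{N\le2\kappa\}$ and $F=\{N\ge2\kappa+2\}$ both have positive probability. Put
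$$u=\mathbb E[N\mid E],\quad v=\mathbb E[N\mid F],\quad a_i=P(X_i>0,E),\quad b_i=P(X_i>0,F)=q-a_i.$$
Integrate (10) over the event that $E$ occurs for $X$ and $F$ occurs for $X'$. This gives the first inequality in
$$
P(E)P(F)(v-u)\ \le\ \sum_ia_ib_i\ \le\ \frac1d\sum_ia_i\sum_ib_i=\frac{P(E)P(F)\,uv}{d}.
$$
The second inequality follows from $b_i=q-a_i$ and $\sum_i a_i^2\ge(\sum_i a_i)^2/d$. Thus $u>0$, so $\kappa\ge1$, and
$$\frac1d\ge\frac1u-\frac1v\ge\frac1{2\kappa}-\frac1{2\kappa+2}=\frac1{2\kappa(\kappa+1)}.$$
This proves (4).

For sufficiency we use the following construction, which is needed again in A.5.

**Lemma A.4.** *Let $a,b,c,n$ be positive integers with $a,b\le n$ and $c\le ab/n$. There are independent balanced vectors $Y$ and $\tilde Y$ of dimension $2n$ such that $P(Y_i>0)=a/n$ and $P(\tilde Y_i>0)=b/n$ for all $i$, and*
$$m(Y,\tilde Y)=2(a-b+c)\quad\text{almost surely}.$$

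*Proof.* For $t,u\in\{0,\dots,n-1\}$, define subsets of $\mathbb Z_n$ by
$$A_t=t+\{0,\dots,a-1\},\qquad B_u=u+\{\lfloor jn/b\rfloor:0\le j<b\}.$$
A half-open interval of length $a$ contains at least $\lfloor ab/n\rfloor$ multiples of $n/b$. Hence $|A_t\cap B_u|\ge c$.

For $i\in A_t$, let $\alpha_t(i)\in\{0,\dots,a-1\}$ be the number of steps from $i$ to the last point $t+a-1$ of $A_t$. For $i\in B_u$, let $\beta_u(i)\in\{1,\dots,n\}$ be the number of steps from $i$ to the $c$-th subsequent point of $B_u$, moving cyclically. For $i\in A_t\cap B_u$, we then have $\beta_u(i)>\alpha_t(i)$ exactly when $i$ is among the last $c$ points of $A_t\cap B_u$ along $A_t$.

Index the coordinates by $\mathbb Z_n\times\{1,2\}$, and put
$$
\begin{aligned}
y^t_{(i,1)}&=n+\tfrac12-\alpha_t(i), & y^t_{(i,2)}&=2n+2-y^t_{(i,1)} &&(i\in A_t),\\
\tilde y^u_{(i,1)}&=n+1-\beta_u(i)+\tfrac{u}{2n}, & \tilde y^u_{(i,2)}&=n+1-\tilde y^u_{(i,1)} &&(i\in B_u).
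\end{aligned}
$$
All other entries are zero. These $2n$ vectors form an untied family.

Between two vectors of the same kind, the two coordinates of a common point cancel. The remaining points cancel because the supports have equal size. So $m=0$ in this case.

Now compare $y^t$ with $\tilde y^u$. The points outside $A_t\cap B_u$ contribute $2(a-b)$. At a common point $i$, the vector $y^t$ is larger in coordinate $(i,2)$, and it is larger in coordinate $(i,1)$ exactly when $\beta_u(i)>\alpha_t(i)$. So the common points contribute $2c$.

Choose $t$ and $u$ independently and uniformly, and smooth with a common small $\varepsilon$. Every vector has an even number of positive entries, so $Y$ and $\tilde Y$ are balanced. ∎

**Sufficiency.** Let $d=2n$ and $nq=\kappa+\theta$, with $0\le\theta<1$.

If $\theta=0$, take the vector $Y$ of Lemma A.4 with $(a,b,c)=(\kappa,n,1)$.

Otherwise, (4) says that $\kappa(\kappa+1)\ge n$. Lemma A.4 applies with $(a,b,c)=(\kappa,\kappa+1,1)$ and gives $m(Y,\tilde Y)=0$. Mix the laws of $Y$ and $\tilde Y$ with weights $1-\theta$ and $\theta$. The mixture is balanced, and each component is positive with probability $(\kappa+\theta)/n=q$. ∎

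### A.5. Proof of Theorem 3.4

**Part (a).** Let $r$ be the least power of two with $r\ge1/p$, so that $2\le r<2/p$. Put $v=r^2+r+1$. The construction for Theorem 3.1(c), applied to a plane of order $r$, gives a vector $V$ of dimension $v$ which is balanced by the computation in Corollary 3.2. It has exactly $r^2$ positive entries, and each entry is positive with probability
$$q_0=r^2/v>1-1/r\ge q.$$

Let $t$ be the least odd integer with $t\ge5/(2q^2)$. Write $tq/q_0=g+\theta$, with $g$ an integer and $0\le\theta<1$. Then $1\le g\le t-1$, and
$$
\frac{q_0\,g(g+1)}t>q\Big(\frac{tq}{q_0}-1\Big)\ge tq^2-q\ge\frac32 .
$$
Therefore Lemma A.4 applies with
$$n=tv,\qquad a=gr^2,\qquad b=(g+1)r^2,\qquad c=3r^2/2,$$
and it gives $m(Y,\tilde Y)=r^2$.

Consider $t$ slots of $v$ coordinates each, followed by $2tv$ further coordinates. We fill them in one of two ways.

- With probability $1-\theta$, fill $g$ uniformly chosen slots with independent copies of $V$, set the other slots to zero, and append $Y$.
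- With probability $\theta$, do the same with $g+1$ slots, and append $\tilde Y$.

Every coordinate is positive with probability $q_0(g+\theta)/t=q$.

For two independent realizations, the slots contribute to $m$ exactly $r^2$ times the difference between the numbers of filled slots. The appended coordinates cancel this contribution. So the vector is balanced.

Its dimension $3tv$ is odd, and
$$
3tv<3\Big(\frac5{2q^2}+2\Big)\Big(\frac4{p^2}+\frac2p+1\Big)=\frac{3\,(18-7p+\frac92p^2+2p^4)}{p^2q^2}\le\frac{54}{p^2q^2}.
$$
By assumption $d\ge64/(pq)^2$, so $d-3tv$ is even and exceeds $4/q^2$. By (5), we can append an independent balanced vector of that dimension with zero probability $p$. This proves (a).

**Part (b).** By (1), it suffices to show that the minimum of $\Delta$ tends to $\max\{0,1-\lambda\}$. The lower bound follows from (6) and $\Delta\ge0$.

If $\lambda=0$, append one variable to a balanced vector of dimension $d-1$, which exists by (5). This gives $\Delta\le1$, as required.

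Let $\lambda>0$, and let $n$ be the largest prime not exceeding $1/p$. The prime number theorem gives $np\to1$. Let $\ell$ be the largest odd integer not exceeding $\min\{n,(d-6)/n\}$. For large $d$, both $n$ and $\ell$ are odd and at least $3$, and
$$\ell np^2\to\min\{1,\lambda\}.$$

On the $\ell n$ coordinates $\{1,\dots,\ell\}\times\mathbb Z_n$, consider the empty set and the $n(n-1)$ lines
$$\{(x,\alpha x+\beta):1\le x\le\ell\},\qquad \alpha,\beta\in\mathbb Z_n,\ \alpha\ne0 .$$
Distinct lines share at most one point, and each point lies on $n-1$ lines.

Pair $(x,y)$ with $(x,-y)$ for $y\ne0$. Take one of the points $(x,0)$ as $\infty$, and pair up the others. No line contains a pair, so the family is orderable by Lemma A.2.

Give probability $p/(n-1)$ to each line and $1-np$ to the empty set. Each coordinate is then zero with probability $p$, and
$$2\,\mathbb E\lfloor T/2\rfloor=(\ell-1)\,\frac{np^2}{n-1}\le np^2\to0.$$
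Lemma A.1 yields a vector with $\Delta=1-\ell np^2+o(1)=\max\{0,1-\lambda\}+o(1)$.

The remaining dimension $d-\ell n$ is even and at least $6$, which exceeds $4/q^2$ for large $d$. Appending an independent balanced vector from (5) completes the proof. ∎
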